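# Learning Under an Adversarial Clock: The Mean Gap Is the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In temporally robust reinforcement learning (RL), an adversary chooses the gaps between observations and the agent acts open loop in between. We ask how many episodes are needed to learn under such a clock when the dynamics are unknown. With $A$ actions and gaps of up to $D$ steps, the reduction to robust MDPs has $A^D$ actions, and the one-step dynamics need not be identifiable. We show that, for every set of gap distributions, a single number $\Lambda$ determines the sample complexity. It is computed by a one-dimensional recursion. Order $\Lambda$ episodes are necessary, and $\Lambda$ times a fixed polynomial is sufficient. The upper bound allows low-rank dynamics, clocks that adapt within and across episodes, and observations delivered late or out of order. If every gap has conditional mean $c$, then $\Lambda=\Theta_c(A^{\lfloor c\rfloor}D^{c-1})$. Learning therefore takes polynomially many episodes, but the degree must grow with the mean gap. For i.i.d. gaps with the same mean, $\Lambda$ is bounded independently of $D$.

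## 1 Introduction

An agent that learns from clinical visits or over a lossy network does not choose when it sees the state. The same gaps that make it hard to act also decide which data it gets. Anonymous (2027) models such timing by decision-time-robust semi-Markov decision processes (DTR-SMDPs). At each observation the agent commits to a chunk of $D$ actions, and an adversary picks a state-dependent distribution, with mean $c$, for the time until the next observation. That work shows how to plan when the model is known, and identifies the problem with a robust MDP whose actions are chunks. Whether the problem can be *learned* from a reasonable amount of data is not addressed.

Existing guarantees do not answer this question. Treating chunks as actions costs $A^D$. Analyses of missing observations avoid that cost by estimating one-step transitions, which they can do because observations are lost independently (Chen et al., 2023) or because one-step samples are supplied (Ryabchenko & Mou, 2025). An adversarial clock removes this option. With gaps in $\{2,D\}$, it forces long blind stretches and withholds consecutive states. It may also concentrate its silences on the part of the task that the agent has yet to learn. Appx. A discusses related work further.

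We determine the cost of learning under any set of gap distributions, up to a polynomial factor that does not depend on the set. **A lower bound.** Sec. 3.1 defines the *overshoot coefficient* $\Lambda$ and shows that order $\Lambda$ episodes are necessary, even with two states and a known clock. **A matching upper bound.** Sec. 3.2 gives an algorithm whose sample complexity is linear in $\Lambda$. This is our main result. It also covers stale observations, which DTR-SMDPs exclude. **The cost of a mean constraint.** Sec. 3.3 shows that a fixed-mean adversary raises $\Lambda$ by a factor of order $D^{c-1}$ over an i.i.d. clock, and by no more. **The boundary.** Sec. 3.4 shows that learning becomes exponentially hard if the clock may look one step ahead.

## 2 Preliminaries

**Episodic MDPs.** The state set $\mathcal S$ has size $S$, the action set $\mathcal A$ has size $A\ge2$, and the horizon is $H$. A model $P=(P_t)_{0\le t<H}$ consists of kernels $P_t(\cdot|s,a)$. An episode starts at a fixed $s_0$ and returns $R(s_H)\in[0,1]$, with $R$ known. Cor. 2 treats unknown per-step rewards. For an action sequence $\mathbf a$, we write $P^{\mathbf a}_{t\to u}$ for the open-loop kernel from time $t$ to time $u$. The model has *rank at most $r$* if, for every $t$, the rows of $P_t$ span a space $Y_t\subseteq\mathbb R^{\mathcal S}$ of dimension at most $r$. One can always take $r=S$.

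**Clocks.** The state is sampled at times $0=u_0<u_1<\dots$, the last of which is $H$. The *record* lists the sampling times, the sampled states, their latencies and the actions. Let $\mathcal T\subseteq\Delta_{[D]}$ be a nonempty closed set of gap distributions. At a sampling time $u<H$, a *$\mathcal T$-clock* $\tau$ sees the record so far, including $s_u$ and $a_0,\dots,a_{u-1}$. It then does two things:

1. It draws a latency $\ell\in\{0,\dots,H-u\}$ from any distribution. The packet $(u,s_u)$ reaches the agent at time $u+\ell$.
2. It chooses a distribution in $\mathcal T$ and draws a gap $d$ from it. The next sampling time is $\min(u+d,H)$.

We denote by $N_t$ the first sampling time strictly after $t$.

**Policies.** A deterministic policy chooses $a_t$ from the packets received by time $t$ and their arrival times. A policy is a mixture of deterministic policies, and $J(\pi,\tau,P)$ is its expected return. For a class $\mathcal U$ of clocks, the robust value is
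$$V(P):=\max_\pi\inf_{\tau\in\mathcal U}J(\pi,\tau,P),$$
and $\pi_P$ denotes a maximizer. The episodic DTR-SMDP with action chunking is the case of zero latency, with gap distributions that depend only on $(u,s_u)$ and belong to
$$\mathcal T_{c,D}:=\{\kappa\in\Delta_{[D]}:\mathbb E_{d\sim\kappa}[d]=c\}.$$

**Learning protocol.** The learner knows $\mathcal U$ but not $P$. Before episode $k$, an adversary picks $\tau_k\in\mathcal U$. It knows $P$, the learning algorithm and all earlier episodes. The learner plays, and holds the full record $o_k$ when the episode ends. States that were not sampled are never revealed. The regret is
$$\mathrm{Reg}_K:=\sum_{k=1}^K\big(V(P)-R(s_H^k)\big).$$
We write $K^*(\varepsilon)$ for the least $K$ at which some learner guarantees $\mathbb E[\mathrm{Reg}_K]\le\varepsilon K$ for all $S$-state models and all adversaries.

## 3 Learning Under Adversarial Clocks

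### 3.1 The overshoot coefficient is necessary

Suppose that the agent starts guessing actions uniformly at time $t$. Its guesses match a given sequence until the next sample with probability $\mathbb E[A^{-(N_t-t)}]$. Backward induction gives the smallest value that a $\mathcal T$-clock can achieve from a sampling time $u$:
$$g_t(u):=\begin{cases}A^{-(u-t)},&t<u\le H,\\[2pt] \min_{\kappa\in\mathcal T}\mathbb E_{d\sim\kappa}\big[g_t(\min(u+d,H))\big],&u\le t.\end{cases}\tag{1}$$

**Definition 1.** The *overshoot coefficient* of $\mathcal T$ is $\Lambda(\mathcal T):=\max_{0\le u\le t<H}1/g_t(u)$. A clock *has coefficient at most $\Lambda$* if it is a $\mathcal T$-clock for some $\mathcal T$ with $\Lambda(\mathcal T)\le\Lambda$.

We always have $\Lambda(\mathcal T)\ge A$, with equality for a fully observed MDP. The coefficient can be read as an effective number of actions.

**Theorem 1.** *For every $\mathcal T$, there is a $\mathcal T$-clock $\tau^\star$ with zero latency, whose gap distribution depends only on the time step, with the following property. Let $\tau^\star\in\mathcal U$, $0<\varepsilon\le1/4$ and $K\le\Lambda(\mathcal T)/(8\varepsilon)$. For every learner, there is a two-state model on which $\mathbb E[\mathrm{Reg}_K]>\varepsilon K$ when $\tau^\star$ is used in every episode.*

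The proof, in Appx. B.1, places a combination lock where the clock hides it best. When the time step is included in the state, $\tau^\star$ is a stationary state-dependent clock.

### 3.2 The overshoot coefficient is sufficient

We now show that hiding a lock is the worst a clock can do, up to a fixed polynomial factor.

The algorithm uses a finite class $\mathcal M$ of candidate models. The likelihood of a record $o$ under $Q\in\mathcal M$ is
$$L_Q(o):=\prod_i Q^{\mathbf a}_{u_i\to u_{i+1}}(s_{u_{i+1}}|s_{u_i}),$$
where $\mathbf a$ is the action sequence in $o$. Computing it requires no knowledge of the clock.

The agent explores by *blinding itself*. Let $I:=\{(h,t):0\le h<H,\ h\le t\le H\}$. For a deterministic policy $\pi$ and $(h,t)\in I$, define $\pi^{h,t}$ as follows. Before time $t$, it acts as $\pi$ would if no packet stamped later than $h$ ever arrived. From time $t$ on, it plays independent uniform actions. The ignored packets are kept for estimation.

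**Algorithm 1** Posterior sampling with self-blinding

> **Input:** class $\mathcal M$, exploration rate $\rho\in(0,1]$, optimism parameter $\lambda>0$
> **for** $k=1,\dots,K$ **do**
> 1. Set $w_k(Q)\propto e^{\lambda(k-1)V(Q)}\prod_{j<k}\sqrt{L_Q(o_j)}$.
> 2. Draw $Q\sim w_k$, then a deterministic policy $\pi\sim\pi_Q$.
> 3. With probability $1-\rho$, play $\pi$. Otherwise play $\pi^{h,t}$, with $(h,t)$ uniform in $I$.

The weights are those of optimistic posterior sampling (Zhang, 2022; Agarwal & Zhang, 2022). Write $\bar\pi_k:=\mathbb E_{Q\sim w_k}[\pi_Q]$ for the mixture policy at episode $k$.

**Theorem 2.** *Let $P$ have rank at most $r$, and let every clock in $\mathcal U$ have coefficient at most $\Lambda$. Assume that some $P^\circ\in\mathcal M$ satisfies $P^\circ\ge(1-\frac1{2KH})P$ entrywise, as holds if $P\in\mathcal M$. Put*
$$B:=H^6\,r\,\Lambda\,(1+\log|\mathcal M|).$$
*For every $\rho$, Algo. 1 with the value of $\lambda$ given in Appx. B.2 satisfies, against every adversary,*
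$$\sum_{k=1}^K\mathbb E\big[V(P)-J(\bar\pi_k,\tau_k,P)\big]\le46\sqrt{BK/\rho}.\tag{2}$$
*In particular:*

*(i) With $\rho=\min\{1,(B/K)^{1/3}\}$, we have $\mathbb E[\mathrm{Reg}_K]\le47B^{1/3}K^{2/3}$.*

*(ii) Let $\rho=1$ and let each $\tau_k$ be a best response to $\bar\pi_k$, as in idealized adversarial training. For $k$ uniform in $[K]$, the worst-case return of $\bar\pi_k$ is at least $V(P)-46\sqrt{B/K}$ in expectation.*

The proof is in Appx. B.2. Its main task is to certify a long gap using shorter ones. We cannot wait for an episode that covers the whole interval with short gaps, since such episodes may be exponentially rare. Instead, for each time $t$ separately, we reweight the clock so that it samples soon after $t$. The function $g_t$ supplies weights whose cost, including the cost of guessing the remaining actions, is $O(\Lambda)$. The reweightings for $t-1$ and $t$ may expose different sampling times that never occur in the same episode. They can still be compared, because the law of an open-loop trajectory does not depend on when it is sampled. These comparisons telescope, so their costs add rather than multiply.

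Together, the two theorems characterize the sample complexity.

**Corollary 1.** *Let $S\ge2$ and $\varepsilon\le1/4$. Let $\mathcal U$ be any class of $\mathcal T$-clocks that contains $\tau^\star$. Then*
$$\frac{\Lambda(\mathcal T)}{8\varepsilon}\ \le\ K^*(\varepsilon)\ \le\ \tilde O\!\left(\frac{H^7S^3A}{\varepsilon^3}\,\Lambda(\mathcal T)\right).$$

Latencies appear in neither bound. Late delivery can lower the value $V(P)$, but the coefficient depends only on which states are sampled.

**Corollary 2.** *(a) Let the rewards $R_t(s,a)\in[0,1]$ be unknown, and let the learner see only their sum over each gap. If every clock in $\mathcal U$ has coefficient at most $\Lambda$, the upper bound of Cor. 1 holds with this $\Lambda$ for the return $\frac1H\sum_tR_t(s_t,a_t)$.*

*(b) In the setting of Thm. 2, let all episodes use one unknown clock $\tau$. Suppose that $\tau$ lies in a known finite class $\mathcal C$ of clocks whose draws at time $u$ depend on the past only through $(u,s_u)$. Then the regret bound in (i) can be achieved against the stronger benchmark $\max_\pi J(\pi,\tau,P)$, with $|\mathcal M||\mathcal C|$ in place of $|\mathcal M|$ and a larger absolute constant.*

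Both corollaries are proved in Appx. B.3.

### 3.3 The mean gap is the exponent

It remains to evaluate the coefficient. A mean constraint forces the adversary to use short gaps often, but lets it aim all its long gaps over the same time. From distance $x$ it can jump over that time with probability about $(c-1)/x$. The chance that all these attempts fail is of order $D^{-(c-1)}$.

**Theorem 3.** *Let $1\le c\le D\le H$.*

*(i) There is a constant $C_c$, depending only on $c$, such that*
$$C_c^{-1}A^{\lfloor c\rfloor}D^{c-1}\ \le\ \Lambda(\mathcal T_{c,D})\ \le\ C_c\,A^{\lfloor c\rfloor}D^{c-1}.$$
*For integer $c$, we have $\Lambda(\mathcal T_{c,D})\le A^c\binom{D-1}{c-1}$.*

*(ii) If $c$ is an integer and $\kappa$ has mean at most $c$, then $\Lambda(\{\kappa\})\le e^{c-1}A^c$.*

The proof is in Appx. B.4. Table 1 places these values beside three that follow directly from the definition.

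| Gaps | $\Lambda$ |
|---|---|
| Always $c$ | $A^c$ |
| Each state sampled independently with probability $q$ | at most $A/q$ |
| I.i.d. with integer mean $c$ | at most $e^{c-1}A^c$ |
| Adversarial with mean $c$ | $\Theta_c(A^{\lfloor c\rfloor}D^{c-1})$ |
| Adversarial, unconstrained | $A^D$ |

Table 1: Overshoot coefficients.

For example, take $D=H$ and fix $S$, $A$, $\varepsilon$ and an integer $c$. If the adversary picks one gap distribution with mean $c$ for each episode, $\tilde O(H^7)$ episodes suffice. If it picks one for each state and time step, the sample complexity lies between $\Omega(H^{c-1})$ and $\tilde O(H^{c+6})$.

### 3.4 Clocks that look ahead are exponentially hard

Our clocks, like those of DTR-SMDPs, fix a gap before it begins. This assumption cannot be dropped.

**Proposition 1.** *Let $H\ge4$ be even, and allow the gap that starts at time $u$ to depend on $s_{u+1}$. There are a family of three-state models and a known zero-latency clock with two properties. Every gap has mean $2$ given the record and the agent's chunk. For every learner and every $K\le A^{H/2}/4$, some model in the family gives $\mathbb E[\mathrm{Reg}_K]\ge K/4$.*

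The proof is in Appx. B.5. In clinical terms, the next visit may be scheduled adversarially from everything seen at earlier visits. If attendance can depend on what happens between visits, a mean constraint no longer ensures efficient learning.

## 4 Conclusion

The overshoot coefficient determines the sample complexity of RL under an adversarial clock, up to a fixed polynomial. Under a mean constraint, the exponential number of action chunks is replaced by a polynomial whose degree is the mean gap, up to an additive constant.

Our bounds match in $\Lambda$ but not in the other parameters. In particular, we do not know whether $\sqrt K$ regret is possible with a prefactor polynomial in $\Lambda$. The results concern episodic problems with time-stamped observations. They are also purely statistical, since Algo. 1 enumerates models and solves a robust planning problem for each.

## References

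A. Agarwal and T. Zhang. Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. *NeurIPS*, 2022.

Anonymous. Temporally robust reinforcement learning. Under review at ICLR, 2027.

R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

M. Chen, J. Meng, Y. Bai, Y. Ye, H. V. Poor, and M. Wang. Efficient reinforcement learning with impaired observability: Learning to act with delayed and missing state observations. arXiv:2306.01243, 2023.

Y. Efroni, C. Jin, A. Krishnamurthy, and S. Miryoosefi. Provable reinforcement learning with a short-term memory. *ICML*, 2022.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

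H. Lin, D. Scharfstein, and R. Rosenheck. Analysis of longitudinal data with irregular, outcome-dependent follow-up. *JRSS B*, 2004.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

D. Rubin. Inference and missing data. *Biometrika*, 1976.

A. Ryabchenko and W. Mou. Reinforcement learning with action-triggered observations. arXiv:2510.02149, 2025.

Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. *ICML*, 2021.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

## A Related Works

**Delayed and missing observations.** The fixed-mean adversarial clock is due to Anonymous (2027). The closest learning results are those of Chen et al. (2023). They treat tabular MDPs with either stochastic in-order delays and no losses, or independent losses with an observation rate bounded below. Ryabchenko & Mou (2025) treat linear MDPs in which actions trigger observations, given a feature map estimated from exploratory one-step transitions. Both obtain $\sqrt K$ regret, a better rate than ours in their settings. Thm. 2 needs no independence, no lower bound on the observation rate and no one-step data.

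**Games and partial observability.** Regret against the max-min value is the criterion of Tian et al. (2021), and the benchmark goes back to Brafman & Tennenholtz (2002). Applied to chunks, these methods face $A^D$ actions. Bounds for multi-step revealing or decodable POMDPs (Liu et al., 2022; Efroni et al., 2022) are exponential in the window length, and here a window of $D-1$ steps can contain no observation.

**Techniques.** The posterior analysis and linear decoupling follow Zhang (2022) and Agarwal & Zhang (2022). Measuring model error in Hellinger distance is also central to Foster et al. (2021). Step 6 below is a coverability argument (Xie et al., 2023). Combination locks are standard (Krishnamurthy et al., 2016). The clock drops out of the likelihood by Rubin's (1976) ignorability principle, and reweighting irregular visit times is classical in biostatistics (Lin et al., 2004). Our reweighting is a Doob transform. The new ingredients are the coefficient, its use as a transform valid for every admissible clock, and the telescoping argument of Steps 3–5.

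## B Proofs

### B.1 Proof of Theorem 1

**Step 1: The clock.** Write $\Lambda=\Lambda(\mathcal T)$. For $0\le j\le t$, backward induction on $x$ gives $g_t(\min(x+j,H))\ge g_{t-j}(x)$. Taking $x=0$ shows that the maximum in Def. 1 is attained with $u=0$. Fix $t$ with $g_t(0)=1/\Lambda$. Let $\tau^\star$ use a minimizer in (1) at each $u\le t$, and any fixed distribution in $\mathcal T$ afterwards. Then $\mathbb E[A^{-(N_t-t)}]=1/\Lambda$ under every policy and model.

**Step 2: The lock.** The states are *good* and *bad*. The initial state is good, bad is absorbing, and $R=\mathbb 1\{\text{good}\}$. Put $q=4\varepsilon$ and draw $\theta_t,\dots,\theta_{H-1}$ independently and uniformly from $\mathcal A$.

Actions before time $t$ have no effect. At a time $v\ge t$, any action other than $\theta_v$ leads to bad. The action $\theta_v$ preserves good, except that at time $t$ of episode $k$ this also requires an independent coin $\zeta_k\sim\mathrm{Bern}(q)$ to equal $1$. Playing $\theta$ open loop is optimal under every clock, so $V=q$.

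**Step 3: Coupling.** Run the learner, with the same internal randomness and sampling times, on a null model whose state is good through time $t$ and bad afterwards. Let $E_k$ be the event that, in episode $k$ of the null run, the actions at times $t,\dots,N_t-1$ agree with $\theta$. The null run is independent of $\theta$ and of the coins, so $\mathbb P(E_k)=1/\Lambda$.

The two runs have the same records until the first episode $j$ in which $E_j$ holds and $\zeta_j=1$. A reward in episode $k$ requires both $\zeta_k=1$ and such an episode $j\le k$. Its probability is therefore at most $q/\Lambda+(k-1)q^2/\Lambda$. Since $\Lambda\ge2$ and $K\le\Lambda/(2q)$, the average of this quantity over $k\le K$ is less than $3q/4$. Hence some $\theta$ has expected regret greater than $qK/4=\varepsilon K$. ∎

### B.2 Proof of Theorem 2

**Notation.** Let $\mathrm{hel}(\mu,\nu):=\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2$. It does not increase under marginalization, and $\mathrm{TV}^2\le\mathrm{hel}$. Let $\mathbb P^{\sigma,\tau}_Q$ be the law of the record under policy $\sigma$, clock $\tau$ and model $Q$. The policy and the clock read only the record, so $\mathbb P_Q^{\sigma,\tau}(o)$ equals $L_Q(o)$ times a factor independent of $Q$. Define
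$$\mathcal E_k(Q):=\mathbb E_\sigma\,\mathrm{hel}\big(\mathbb P_P^{\sigma,\tau_k},\mathbb P_Q^{\sigma,\tau_k}\big),$$
where $\sigma$ is distributed as the policy played in episode $k$, given the past. Put $\iota:=1+\log|\mathcal M|$ and $\Gamma:=256H^6r\Lambda$.

**Step 1: The posterior.** We show that, for $\lambda\le1/2$,
$$\sum_{k=1}^K\mathbb E\,\mathbb E_{Q\sim w_k}\Big[V(P)-V(Q)+\frac{\mathcal E_k(Q)}{4\lambda}\Big]\le\frac\iota\lambda+\lambda K.\tag{3}$$
Let $\Delta_Q:=V(Q)-V(P)$ and
$$W_k:=\sum_{Q\in\mathcal M}e^{\lambda(k-1)\Delta_Q}\prod_{j<k}\sqrt{L_Q(o_j)/L_P(o_j)}.$$
Given the past and $\tau_k$, the mean of $\sqrt{L_Q(o_k)/L_P(o_k)}$ is $1-\mathcal E_k(Q)/2$. Using $\log x\le x-1$, and $1/2\le e^x\le1+x+x^2$ for $|x|\le1/2$, we get
$$\mathbb E\log(W_{k+1}/W_k)\le\mathbb E\,\mathbb E_{Q\sim w_k}\big[\lambda\Delta_Q+\lambda^2-\mathcal E_k(Q)/4\big].$$
With $\eta=1/(2KH)$, we have $|\Delta_{P^\circ}|\le H\eta$ and $L_{P^\circ}\ge(1-\eta)^HL_P$. The term of $P^\circ$ thus gives $W_{K+1}\ge e^{-1}$, while $W_1=|\mathcal M|$. Summing over $k$ proves (3).

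The rest of the proof rests on the following inequality, established in Steps 2–7:
$$\mathbb E_{Q\sim w_k}\big[J(\pi_Q,\tau_k,Q)-J(\pi_Q,\tau_k,P)\big]\le\sqrt{\frac\Gamma\rho\,\mathbb E_{Q\sim w_k}\mathcal E_k(Q)}.\tag{4}$$
Condition on the past and on $\tau=\tau_k$, a $\mathcal T$-clock with $\Lambda(\mathcal T)\le\Lambda$. Draw $Q\sim w_k$ and a deterministic $\pi\sim\pi_Q$. Primes denote independent copies. Define
$$\mathcal E^{h,t}:=\mathbb E\,\mathrm{hel}\big(\mathbb P_P^{(\pi')^{h,t},\tau},\mathbb P_Q^{(\pi')^{h,t},\tau}\big).$$
By the exploration rule,
$$\sum_{(h,t)\in I}\mathcal E^{h,t}\le\frac{|I|}\rho\,\mathbb E_{Q\sim w_k}\mathcal E_k(Q).\tag{5}$$

**Step 2: Reduction to single gaps.** A *prefix* $\xi$ at $h$ consists of a deterministic policy and a record that stops at a sampling time $h$, just after its latency is drawn. It determines:

- the state $s_h$;
- the law $p_\xi$ of the next sampling time;
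- the sequence $\mathbf b=\mathbf b(\xi)$ of actions that the policy takes from time $h$ on if no packet stamped later than $h$ arrives.

The policy follows $\mathbf b$ at least until the next sampling time. In expectations, $\xi$ is generated by $(\pi,\tau,P)$, and the integrand is zero when $h$ is not a sampling time.

Successive prefixes form a Markov chain, and the model enters it only through the law of the next sampled state. Telescoping the value-to-go under $Q$ along the chain under $P$ gives
$$J(\pi,\tau,Q)-J(\pi,\tau,P)=\sum_{h<H}\mathbb E_\xi\sum_{e>h}p_\xi(e)\big[(Q^{\mathbf b}_{h\to e}-P^{\mathbf b}_{h\to e})f\big](s_h).\tag{6}$$
Here $f=f_{Q,\xi,e}:\mathcal S\to[0,1]$ is the value-to-go under $Q$ as a function of the state sampled at $e$.

For a prefix $\xi$ at $h$ with policy $\pi$, let $\mathcal E^t_\xi(Q)$ be the value of $\mathrm{hel}$ between the two laws of the rest of the record. These are the laws under $P$ and under $Q$ when $\pi^{h,t}$ and $\tau$ continue from $\xi$. Then
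$$\mathbb E\,\mathcal E^t_{\xi'}(Q)\le4\,\mathcal E^{h,t}.\tag{7}$$
Indeed, $\pi^{h,t}$ and $\pi$ generate the same prefixes at $h$. For two laws $\mu,\nu$ of a prefix $\xi$ and its continuation $y$,
$$\sqrt{\mu(\xi)}\big(\sqrt{\mu(y|\xi)}-\sqrt{\nu(y|\xi)}\big)=\big(\sqrt{\mu(\xi,y)}-\sqrt{\nu(\xi,y)}\big)+\sqrt{\nu(y|\xi)}\big(\sqrt{\nu(\xi)}-\sqrt{\mu(\xi)}\big).$$
Each term on the right has squared $\ell_2$ norm at most $\mathrm{hel}(\mu,\nu)$, which proves (7).

**Step 3: Tilting the clock.** Fix $h\le v<e\le H$ and a prefix $\xi$ at $h$ with $p:=p_\xi(e)>0$. Let $\tilde g$ solve recursion (1) for $t=v$, with the boundary values replaced by $A^{-(u-v)}\mathbb 1\{u\le e\}$ for $u>v$. These differ from the boundary values of $g_v$ by at most $A^{-(e-v)}/2$, so the same bound holds at every $u\le v$. Therefore
$$Z:=\sum_up_\xi(u)\tilde g(u)\ \ge\ \max\Big\{pA^{-(e-v)},\ \frac1\Lambda-\frac{A^{-(e-v)}}2\Big\}\ \ge\ \frac p{2\Lambda}.$$
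The first lower bound keeps only the term $u=e$. The second uses $Z\ge\tilde g(h)$. For the last inequality, distinguish whether $A^{-(e-v)}\ge1/\Lambda$.

The *$v$-tilted clock* runs from $\xi$ until time $N_v$. It draws latencies as $\tau$ does. Whenever $\tau$ would draw the next sampling time from a law $\kappa$, it draws from $\kappa(u)\tilde g(u)/\kappa(\tilde g)$ instead.

Every time $u$ that it draws has $\tilde g(u)>0$, so $N_v\le e$. If $u\le v$, the next normalizer satisfies $\kappa(\tilde g)\ge\tilde g(u)>0$ by (1). Hence the tilt is well defined, and the product of its likelihood ratios with respect to $\tau$ telescopes to at most
$$\frac{\tilde g(N_v)}Z\le\frac{2\Lambda}p\,A^{-(N_v-v)}.\tag{8}$$
The tilted clock does not depend on the model.

Now let $v\le t<e$, and let $\mathbf a$ be any action sequence that agrees with $\mathbf b(\xi)$ at times $h,\dots,t$. For $M\in\{P,Q\}$, let $\nu_v^M$ be the law of $(N_v,s_{N_v})$ when we continue from $\xi$ with actions $\mathbf a$, the $v$-tilted clock and model $M$. We claim that
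$$\mathrm{hel}(\nu_v^P,\nu_v^Q)\le\frac{2\Lambda}{Ap}\,\mathcal E_\xi^{t+1}(Q).\tag{9}$$
Consider the record stopped at the state $s_{N_v}$. Its law in this experiment has a density with respect to its law under $(\pi^{h,t+1},\tau,M)$. The density is the product of three factors: the clock's likelihood ratio, the indicator that the actions agree with $\mathbf a$, and $A^n$, where
$$n=\max(N_v-t-1,0)\le N_v-v-1$$
counts the uniform actions. It is the same function for both models, and by (8) it is at most $2\Lambda/(Ap)$. Multiplying two measures by a common function bounded by $C$ multiplies $\mathrm{hel}$ by at most $C$. Marginalization then gives (9).

**Step 4: Telescoping a long gap.** Keep $\xi$ and $e$ fixed. For $h\le v<e$, let $m_v$ be the law of $(N_v,s_{v+1})$ under actions $\mathbf b(\xi)$, the $v$-tilted clock and the true model $P$. It depends on the actions only through time $v$. The time $N_v$ is drawn before the transition from $v$ to $v+1$, so
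$$m_v(u,\cdot)=\mathbb E\big[\mathbb 1\{N_v=u\}\,P_v(\cdot|s_v,b_v)\big]\in Y_v.\tag{10}$$
For a model $Q$, an action sequence $\mathbf a$ and $f:\mathcal S\to[0,1]$, define
$$F_v^{Q,\mathbf a,f}(u,s):=\big[P^{\mathbf a}_{v+1\to u}\,Q^{\mathbf a}_{u\to e}f\big](s),\qquad v<u\le e.$$
Write $F_v=F_v^{Q,\mathbf b,f}$. Then $m_v(F_v)$ is the mean of $f(s_e)$ when the dynamics follow $P$ until $N_v$ and $Q$ afterwards. For $v=e-1$ we have $N_v=e$, so this mean is $[P^{\mathbf b}_{h\to e}f](s_h)$. Thus
$$\big[(P^{\mathbf b}_{h\to e}-Q^{\mathbf b}_{h\to e})f\big](s_h)=\Big(m_h(F_h)-[Q^{\mathbf b}_{h\to e}f](s_h)\Big)+\sum_{t=h+1}^{e-1}\Big(m_t(F_t)-m_{t-1}(F_{t-1})\Big).\tag{11}$$

**Step 5: The increments in (11).** Fix $h<t<e$. To each prefix $\xi$ at $h$, associate a vector $x(\xi)$ with one block for each action. Block $b_t(\xi)$ contains $p_\xi(e)\,(m_t,m_{t-1})$, and the other blocks are zero. Set $x=0$ if $p_\xi(e)=0$ or if $h$ is not a sampling time. By (10), all these vectors lie in one space of dimension at most $2AHr$.

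Each triple $(Q,\mathbf a,f)$ defines a linear functional $\psi$ on this space, which reads block $a_t$:
$$\psi(x(\xi))=\mathbb 1\{b_t(\xi)=a_t\}\;p_\xi(e)\Big(m_t(F_t^{Q,\mathbf a,f})-m_{t-1}(F_{t-1}^{Q,\mathbf a,f})\Big).$$
We claim that, for *every* prefix and *every* triple,
$$\psi(x(\xi))^2\le\frac{8\Lambda}A\,p_\xi(e)\,\mathcal E_\xi^{t+1}(Q).\tag{12}$$
We may assume that $b_t(\xi)=a_t$ and $p_\xi(e)>0$. The functional does not use the entries of $\mathbf a$ before time $t$. We may therefore set those equal to the entries of $\mathbf b(\xi)$, so that (9) applies for $v\in\{t-1,t\}$.

Let $G(u,s):=[Q^{\mathbf a}_{u\to e}f](s)$. Since $N_v$ is drawn by time $v$, the Markov property gives
$$\nu_v^P(G)=m_v(F_v^{Q,\mathbf a,f}),\qquad\nu_v^Q(G)=[Q^{\mathbf a}_{h\to e}f](s_h).$$
The second identity holds because the kernels of $Q$ compose to $Q^{\mathbf a}_{v+1\to e}$ whatever the value of $N_v$. Its right side does not depend on $v$, so
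$$\psi(x(\xi))=p_\xi(e)\big[(\nu_t^P-\nu_t^Q)(G)-(\nu_{t-1}^P-\nu_{t-1}^Q)(G)\big].$$
As $0\le G\le1$, the bound $\mathrm{TV}^2\le\mathrm{hel}$ and (9) prove (12).

Next we decouple. Let a vector $x$ and a functional $\psi$ be jointly distributed in dimension $n$, and put $\Sigma=\mathbb E[xx^\top]$. Then $|\psi(x)|^2\le(\psi^\top\Sigma\psi)(x^\top\Sigma^+x)$ almost surely, and Cauchy–Schwarz gives
$$\mathbb E|\psi(x)|\le\sqrt{n\,\mathbb E[\psi(x')^2]},$$
where $x'$ is an independent copy of $x$. Apply this to $x(\xi)$ and the functional of $(Q,\mathbf b(\xi),f_{Q,\xi,e})$. With (12), we obtain
$$\mathbb E\big[p_\xi(e)\,|m_t(F_t)-m_{t-1}(F_{t-1})|\big]\le4\sqrt{Hr\Lambda\,\mathbb E\big[p_{\xi'}(e)\,\mathcal E_{\xi'}^{t+1}(Q)\big]}.$$
Sum over $e$, using Cauchy–Schwarz and (7). For fixed $(h,t)$, the increments contribute to the expectation of (6) at most
$$8H\sqrt{r\Lambda\,\mathcal E^{h,t+1}}.\tag{13}$$

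**Step 6: The first term in (11).** Fix $h$, and define
$$\delta_Q(s,u):=\max_{\mathbf a}\mathrm{TV}\big(P^{\mathbf a}_{h\to u}(\cdot|s),Q^{\mathbf a}_{h\to u}(\cdot|s)\big).$$
Let $q_{\xi,e}$ be the law of $N_h$ under the $h$-tilted clock. The first term in (11) is at most $\sum_uq_{\xi,e}(u)\,\delta_Q(s_h,u)$ in absolute value. Its contribution to the expectation of (6) is thus at most $\mathbb E\sum_{s,u}M_Q(s,u)\,\delta_Q(s,u)$, where
$$M_Q(s,u):=\mathbb E\Big[\mathbb 1\{s_h=s\}\sum_ep_\xi(e)\,q_{\xi,e}(u)\ \Big|\ Q\Big].$$
Write $\bar M:=\mathbb E[M_Q]$. We need two bounds.

First, $M_Q(s,u)\le\mu(s)$ for a fixed measure $\mu$ of mass at most $r$. For $h=0$, take the point mass at $s_0$. For $h\ge1$, take an Auerbach basis $(y_i)$ of $(Y_{h-1},\|\cdot\|_1)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Every probability vector in $Y_{h-1}$ is at most $\mu:=\sum_i|y_i|$. This applies to the law of $s_h$ under any policy and clock.

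Second, by (8),
$$\sum_ep_\xi(e)\,q_{\xi,e}(u)\le2H\Lambda\,p_\xi(u)A^{-(u-h)}.$$
Under $\pi^{h,h}$, each action sequence on $[h,u)$ has probability $A^{-(u-h)}$, independently of the first gap. Restricting the record to that gap gives
$$\mathcal E^h_\xi(Q)\ge\sum_up_\xi(u)A^{-(u-h)}\delta_Q(s_h,u)^2.$$
With (7), these two inequalities yield $\mathbb E\sum_{s,u}\bar M\delta_Q^2\le8H\Lambda\,\mathcal E^{h,h}$.

By Cauchy–Schwarz, with sums over the support of $\bar M$,
$$\mathbb E\sum_{s,u}M_Q\delta_Q\le\Big(\sum_{s,u}\frac{\mathbb E[M_Q^2]}{\bar M}\Big)^{1/2}\Big(\mathbb E\sum_{s,u}\bar M\delta_Q^2\Big)^{1/2}\le\sqrt{rH}\,\sqrt{8H\Lambda\,\mathcal E^{h,h}}.\tag{14}$$

**Step 7: Conclusion.** Each pair in $I$ occurs at most once as a superscript in (13) and (14). The left side of (4) is therefore at most $8H\sqrt{r\Lambda}\sum_{I}\sqrt{\mathcal E^{h,t}}$. Cauchy–Schwarz, (5) and $|I|\le2H^2$ now give (4).

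We have $V(Q)\le J(\pi_Q,\tau_k,Q)$, and $\sqrt{\Gamma x/\rho}\le x/(4\lambda)+\lambda\Gamma/\rho$ for $x\ge0$. By (3) and (4), the left side of (2) is then at most $\iota/\lambda+2\lambda\Gamma K/\rho$. Choose
$$\lambda=\sqrt{\iota\rho/(2\Gamma K)}.$$
The bound becomes $2\sqrt{2\iota\Gamma K/\rho}\le46\sqrt{BK/\rho}$. If this $\lambda$ exceeds $1/2$, the bound exceeds $K$ and (2) is trivial.

Exploration lowers the expected return by at most $\rho$ per episode, which gives (i). Part (ii) is (2) divided by $K$. ∎

The proof applies unchanged if the maximum defining $V$ is restricted to mixtures of a fixed family of deterministic policies.

### B.3 Proofs of Corollaries 1 and 2

**Corollary 1.** The lower bound is Thm. 1. For the upper bound, let $\mathcal M$ consist of all models whose entries are multiples of $1/n$, with $n=2KHS$. Given a row $(p_i)$ of $P$, the integers $\lceil(n-S)p_i\rceil$ sum to at most $n$. Padding them to total $n$ and dividing by $n$ gives a row of the required $P^\circ$. Since $\log|\mathcal M|\le HS^2A\log(n+1)$ and $r\le S$, Thm. 2(i) gives the claim. ∎

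**Corollary 2(a).** Add to the state a flag $z\in\{\bot,0,1\}$, initially $\bot$. At time $t$, with probability $1/(H-t)$, an unset flag is permanently set to a $\mathrm{Bern}(R_t(s_t,a_t))$ variable. The setting time is uniform. For policies and clocks that ignore the flag, it follows that $\mathbb E[z_H]=\mathbb E[\frac1H\sum_tR_t]$.

The learner can generate the flags at the sampling times after each episode. Suppose that the flag is unset at $u$, the next sampling time is $e$, and the rewards in between sum to $y$. The learner sets the flag at $e$ to $1$, $0$ or $\bot$ with respective probabilities
$$\frac y{H-u},\qquad\frac{e-u-y}{H-u},\qquad\frac{H-e}{H-u}.$$
These are the correct conditional probabilities given the hidden path. The resulting record therefore has the law it would have in the flagged model. Apply Thm. 2 to that model, which has $3S$ states, using the grid class above and policies that ignore the flag. ∎

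**Corollary 2(b).** For $\chi\in\mathcal C$, let $G_\chi(o)$ be the product of the probabilities that $\chi$ assigns to the latencies and sampling times in $o$. Run Algo. 1 on pairs $(Q,\chi)$. Replace $V(Q)$ and $\pi_Q$ by $\max_\pi J(\pi,\chi,Q)$ and its maximizer, and replace $\sqrt{L_Q}$ by $(L_QG_\chi)^{1/4}$.

Define $\mathcal F_k(\chi)$ and $\mathcal F^{h,t}$ like $\mathcal E_k(Q)$ and $\mathcal E^{h,t}$, but comparing $(\tau,P)$ with $(\chi,P)$. Since $(xy)^{1/4}\le(\sqrt x+\sqrt y)/2$, Step 1 holds with $(\mathcal E_k+\mathcal F_k)/2$ in place of $\mathcal E_k$.

In (6), $f$ becomes the value-to-go under $(\chi,Q)$. Steps 3–6 allow any $f$ with values in $[0,1]$, so they still apply. The change of clock adds at most $\sum_h\mathbb E[\delta_\chi(h,s_h)]$ to (6). Here $\delta_\chi(h,s)$ is the total variation distance between the draws of $\chi$ and $\tau$ at $(h,s)$, and only sampling times count.

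The Cauchy–Schwarz argument in (14), with the same $\mu$ and the proof of (7), bounds the $h$-th added term by $2\sqrt{r\mathcal F^{h,h}}$. By the analogue of (5), these terms sum to at most $\sqrt{\Gamma\,\mathbb E[\mathcal F_k]/\rho}$. Hence (4) holds with $4\Gamma$ in place of $\Gamma$ and $(\mathcal E_k+\mathcal F_k)/2$ in place of $\mathcal E_k$. Step 7 completes the proof. ∎

### B.4 Proof of Theorem 3

Let $m:=\lfloor c\rfloor$.

**Step 1: A tail bound.** Suppose that every $\kappa\in\mathcal T$ satisfies $\kappa(d>y)\le\beta(y)<1$ for all $y\ge m$. We claim that, for $u\le\min(t+m,H)$,
$$g_t(u)\ge A^{-m}\prod_{y=m}^{t+m-u}(1-\beta(y)).$$
For $u>t$, the product is empty and the claim is immediate. From $u\le t$, the next sampling time lies in $(u,t+m]$ with probability at least $1-\beta(t+m-u)$. Backward induction proves the claim, and hence
$$\Lambda(\mathcal T)\le A^m\prod_{y\ge m}(1-\beta(y))^{-1}.\tag{15}$$

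**Step 2: Upper bounds.** For $\mathcal T_{c,D}$, Markov's inequality applied to $d-1$ allows $\beta(y)=(c-1)/y$ for $m\le y<D$. We take $\beta(y)=0$ for $y\ge D$. The product in (15) is then $O_c(D^{c-1})$. For integer $c$, it equals $\prod_{y=c}^{D-1}\frac y{y-c+1}=\binom{D-1}{c-1}$.

For (ii), take $\beta(y)=\kappa(d>y)$. This sequence is nonincreasing, $\beta(c)<1$, and $\sum_{y\ge1}\beta(y)\le c-1$. Its first $c-1$ terms are each at least $\beta(c)$, so $\sum_{y\ge c}\beta(y)\le(c-1)(1-\beta(c))$. Therefore
$$-\sum_{y\ge c}\log(1-\beta(y))\le\sum_{y\ge c}\frac{\beta(y)}{1-\beta(c)}\le c-1.$$

**Step 3: The lower bound.** Let $\kappa_0$ be the distribution on $\{m,m+1\}$ with mean $c$. Using it at $u=t=0$ gives $\Lambda\ge A^m$. This settles the case $c=1$, and every $D$ below a threshold depending on $c$.

For larger $D$, put $t=\lfloor D/2\rfloor$. We may assume that $t+m+\lceil\sqrt t\rceil\le D$. At time $t-x$, for $1\le x\le t$, use the gap $x+m+\lceil\sqrt x\rceil$ with probability
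$$p_x:=\frac{c-1}{x+m+\lceil\sqrt x\rceil-1}\le\frac{c-1}{m+1}<1,$$
and the gap $1$ otherwise. At time $t$, use $\kappa_0$. All these distributions belong to $\mathcal T_{c,D}$.

Let $\Pi_x:=\prod_{y=1}^x(1-p_y)$. Since $\log(1-p_y)=-(c-1)/y+O_c(y^{-3/2})$, we have $\Pi_x=\Theta_c(x^{1-c})$. The clock reaches time $t-x$ with probability $\Pi_t/\Pi_x$, and a long gap from there ends at $t+m+\lceil\sqrt x\rceil\le H$. As $A\ge2$,
$$g_t(0)\le A^{-m}\,\Pi_t\Big(1+\sum_{x=1}^t\frac{2^{-\sqrt x}}{\Pi_x}\Big)=O_c\big(A^{-m}D^{1-c}\big),$$
because $\sum_xx^{c-1}2^{-\sqrt x}$ converges. ∎

### B.5 Proof of Proposition 1

The states are *wait*, *good* and *bad*. We start in wait, bad is absorbing, and $R=\mathbb 1\{\text{good}\}$. At a time $t<H/2$, whatever the action, wait moves to good with probability $1/(H-t-1)$ and otherwise stays, while good stays good. From time $H/2$ on, wait is absorbing. In this second half, good stays good under a secret action $\theta_t$ and moves to bad under any other. The secret sequence is uniformly random.

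At a sampling time $t<H/2$, the clock uses the gap $1$ if $s_{t+1}$ is wait, and the gap $H-t$ otherwise. Every such sample shows wait, so the conditional mean of the gap is $1+\frac{H-t-1}{H-t-1}=2$. At later sampling times the clock uses the gap $2$.

The state good is entered with probability
$$1-\prod_{t<H/2}\frac{H-t-2}{H-t-1}=1-\frac{H/2-1}{H-1}>\frac12.$$
Playing $\theta$ open loop therefore gives $V>1/2$.

Once good is entered, the next sample is at time $H$. Couple the run, as in Appx. B.1, with a null model in which the lock always fails. The records coincide until an episode in which the last $H/2$ actions of the null run equal $\theta$. Each episode has this property with probability $A^{-H/2}$. The expected return in episode $k\le K$ is thus at most $kA^{-H/2}\le1/4$, and the claim follows by averaging over $\theta$. ∎
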